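\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WDRO}{\textsf{WDRO}}

\title{Optimal Coresets for Wasserstein Distributionally Robust\\ Optimization with Arbitrary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization (\WDRO) minimizes the worst-case risk over a $p$-Wasserstein ball of radius $\sigma$ around the data. Existing coresets for it are built for one regular loss, and their size depends on that regularity. We show that no regularity is needed, and we determine the optimal size for every order $1\le p<\infty$. Let the data have diameter at most $K\sigma$. In a Euclidean space of any dimension, one uniform sample of size
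\[
\tilde O\left((K/\epsilon)^{\max\{p,2\}}+K^k\epsilon^{-\max\{2,\;k/\min\{p,2\}\}}\right)
\]
preserves, within a factor $1\pm\epsilon$, the worst-case risk of \emph{every} nonnegative loss that depends on $k$ linear features. The losses may be unbounded, nonconvex and discontinuous. Allowing maxima of $M$ such losses multiplies the size by $M$. In an arbitrary metric space, $O(K^p\epsilon^{-\max\{p,2\}}\log(N/\epsilon))$ samples suffice for any $N$ nonnegative losses. We prove lower bounds for all weighted subsets. They match the first bound up to logarithmic factors, and the second up to a constant once $N\ge \mathrm{poly}(K/\epsilon)$. The main tool is a decomposition of the dual objective of an arbitrary loss into logarithmically many bounded Lipschitz layers.
\end{abstract}

\section{Introduction}

Training data are often noisy, manipulated, or drawn from a distribution that later shifts. \textbf{Wasserstein distributionally robust optimization} (\WDRO) guards against this by scoring a model on the least favorable distribution near the data \cite{EK18,KSW25}. Let $P=\frac1n\sum_{i=1}^n\delta_{\xi_i}$ be the empirical distribution on a metric space $(\Xi,\dd)$, and let $W_p$ be the Wasserstein distance of order $p\in[1,\infty)$. The \textbf{worst-case risk} of a loss $\ell:\Xi\to[0,\infty)$ at radius $\sigma>0$ is
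\begin{equation}
R^P(\ell)=\sup\Big\{\int\ell\,\mathrm{d}P'\;:\;W_p(P,P')\le\sigma\Big\}.
\end{equation}
A \WDRO{} problem minimizes $R^P$ over a family $\cL$ of losses, for example $\cL=\{\ell(\theta,\cdot):\theta\in\Theta\}$.

The standard reformulations have variables and constraints for each data point, so they become expensive as $n$ grows. A \textbf{coreset} allows any solver to be run on a small weighted subset.

\begin{definition}[$\epsilon$-coreset \cite{HHLD22}]\label{def:coreset}
A distribution $Q$ on $\{\xi_1,\dots,\xi_n\}$ is an $\epsilon$-coreset for $\cL$ if
\[
(1-\epsilon)R^P(\ell)\le R^Q(\ell)\le(1+\epsilon)R^P(\ell)\qquad\text{for all }\ell\in\cL,
\]
where infinite values are allowed. Its size is the cardinality of its support.
\end{definition}

Huang, Huang, Liu and Ding \cite{HHLD22} introduced this notion and gave the first construction. They assume that $\theta$ lies in a ball of $\R^d$, and that the loss is Lipschitz in $\theta$ and continuous with bounded growth in the data. Their size is $\tilde O(d/\epsilon^2)$ times the square of an instance-dependent quantity. That quantity involves the Lipschitz constant, the radius of the ball, the inverse of the smallest dual value, and the longest move made by the adversary. It can be arbitrarily large. This leaves the basic questions open: \emph{which \WDRO{} problems can be compressed, and to what size?}

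\subsection{Our Contribution}

Without robustness, even logistic regression has no small coreset \cite{MSSW18}. We show that a positive radius by itself makes the data compressible. The size is governed by the ratio $K$ of the diameter of the data to $\sigma$. Throughout, we write
\[
\bar p=\max\{p,2\},\qquad q=\min\{p,2\}.
\]

\textbf{-One coreset for all low-rank losses.} On Euclidean $\R^m$, let $\cL_{k,M}$ consist of all losses
\[
\ell(z)=\max_{1\le i\le M}L_i(U_iz),\qquad U_i\in\R^{k\times m},\quad L_i:\R^k\to[0,\infty)\text{ Borel}.
\]
Neither the matrices nor the functions $L_i$ are otherwise restricted. These classes contain linear models with any link, convex piecewise affine losses, and networks of any depth with a narrow first layer. We prove that the optimal coreset size for $\cL_{k,M}$, in the worst case over $n$, $m$ and the data, is $\tilde\Theta(M\Psi)$, where
\begin{equation}\label{eq:Psi}
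\Psi=(K/\epsilon)^{\bar p}+K^k\epsilon^{-\max\{2,\,k/q\}}
\end{equation}
(Theorems~\ref{thm:rank} and~\ref{thm:lower}). Uniform sampling attains it.

\textbf{-Arbitrary losses in arbitrary metric spaces.} For families of $N\ge \mathrm{poly}(K/\epsilon)$ losses, the optimal size is $\Theta(K^p\epsilon^{-\bar p}\log N)$ (Theorems~\ref{thm:finite} and~\ref{thm:lower}). In the setting of \cite{HHLD22}, the Lipschitz constant, the parameter radius and the optimal risk then enter only through a logarithm, and the length of the adversary's moves does not enter at all (Corollary~\ref{cor:lip}).

Both laws change at $p=2$. For $p>2$ the familiar rate $\epsilon^{-2}$ is impossible, and it is replaced by $\epsilon^{-p}$ already for hinge functions. In the upper bounds, the diameter can be replaced by the $p$-th moment at the cost of a logarithmic factor in $n$ (Corollary~\ref{cor:moment}).

\subsection{Other Related Works}

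For $p=1$ and a convex Lipschitz link, robustness to feature perturbations is equivalent to norm regularization \cite{SKE19}. Coresets for regularized classification were studied in \cite{CIMPS19,AP24}. Alishahi, Munteanu, Omlor and Phillips \cite{AMOP26} recently obtained the tight dimension-free sampling bound $\Theta(K^2/\epsilon^2)$ for a Lipschitz link and a Euclidean norm penalty. This corresponds to $p=k=M=1$, where their bound is better than ours by logarithmic factors.

A sample is also a coreset for $\cL_{k,1}$ if all its $k$-dimensional projections are within $O(\epsilon\sigma)$ of those of $P$ in $W_p$. In this way the estimates of Boedihardjo \cite{Boe24} imply our upper bound for $p=M=1$, and the bound $O((K/\epsilon)^{2p})$ for $k=M=1$. His exponent $2p$ is sharp for the distance. Our results show that the worst-case risk needs far fewer points. For $p=2$ and $k=1$, for example, the size falls from $(K/\epsilon)^4$ to $\tilde O((K/\epsilon)^2)$.

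Compression of \WDRO{} by clustering is studied in \cite{WBVS22}. Generalization bounds for \WDRO{} \cite{LR18,Gao20,AIM23,LM24,BS26} give additive errors or shifts of the radius, under boundedness, smoothness or growth conditions on the losses.

Several of our tools are borrowed. Working with the dual objective follows \cite{HHLD22}, and ring sampling is due to Chen \cite{Chen09}. The exponent $k/q$, and its derivation from the entropy of convex functions, come from empirical optimal transport \cite{CRLVP20,MNW24,HSM22}. Lemma~\ref{lem:chain} is a variant of chaining for relative errors and offset processes \cite{LLS01,LRS15}. The dimension-free cover of linear functionals is from \cite{Zhang02}. Lemma~\ref{lem:signs} combines four-wise independence \cite{ABI86} with the fourth moment method \cite{Berger97}.

\section{Preliminaries}

The space $(\Xi,\dd)$ is complete and separable, and a \emph{loss} is any Borel function $\Xi\to[0,\infty)$. Let $X=\{\xi_1,\dots,\xi_n\}$. For a distribution $\mu$ on $X$, we write $\mu f=\int f\,\mathrm{d}\mu$. A statement about $(\mu,\nu)$ holds \emph{in both orders} if it holds for $(P,Q)$ and for $(Q,P)$. The Euclidean norm is $|\cdot|$, and $t_+=\max\{t,0\}$. Positive constants $c,C$ depend only on $p$ and $k$, and may change between occurrences. We take $\epsilon,\delta\in(0,1)$, and $\tilde O$ hides powers of $\log(KM/(\epsilon\delta))$. Our only assumption concerns the data.

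\begin{assumption}\label{ass}
The diameter of $X$ is at most $K\sigma$, where $K\ge2$.
\end{assumption}

The Moreau--Yosida regularization of a loss is
\[
h[\ell](x)=\sup_{z\in\Xi}\{\ell(z)-\dd^p(x,z)\}\in[0,\infty].
\]
The following duality is standard \cite{EK18,BM19,GK23}. Since we do not assume semicontinuity, a short proof is included in the appendix, which contains all proofs omitted from the main text.

\begin{proposition}[Strong duality]\label{prop:dual}
For every loss $\ell$ and every distribution $\mu$ on $X$,
\[
R^\mu(\ell)=\inf_{\lambda>0}\Phi^\mu_\ell(\lambda),\qquad\text{where }\ \Phi^\mu_\ell(\lambda)=\lambda\sigma^p+\lambda\,\mu h[\ell/\lambda].
\]
\end{proposition}

Note that $\lambda h[\ell/\lambda](x)=\sup_z\{\ell(z)-\lambda\dd^p(x,z)\}$ is nonincreasing in $\lambda$. Define the $p$-Lipschitz function $\psi$ by $\psi(t)=t^p$ on $[0,1]$ and $\psi(t)=1+p(t-1)$ for $t>1$.

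\begin{claim}[Bounded losses]\label{cl:lip}
If $0\le\ell\le r^p$, then
\[
r^{-p}h[\ell](x)=\sup_z\{r^{-p}\ell(z)-\psi(\dd(x,z)/r)\}.
\]
In particular, this function takes values in $[0,1]$ and is $(p/r)$-Lipschitz.
\end{claim}

Indeed, both suprema are nonnegative, the terms with $\dd(x,z)>r$ are negative in both, and the other terms coincide.

We use two classical entropy bounds. The \emph{$\eta$-entropy} of a class is the logarithm of the size of a smallest $\eta$-cover in the supremum norm.

\begin{proposition}[{\cite{Bro76}; \cite[Section 2.7]{VW96}}]\label{prop:ent}
The $L$-Lipschitz functions on $[-B,B]^k$ that vanish at $0$ have $\eta$-entropy at most $C(LB/\eta)^k$. The convex ones among them have $\eta$-entropy at most $C(LB/\eta)^{k/2}$.
\end{proposition}

\section{From Coresets to Relaxed Dual Coresets}

The dual coreset of \cite{HHLD22} compares $Ph[\ell/\lambda]$ and $Qh[\ell/\lambda]$ at the same multiplier. We allow the multiplier to move slightly, and we charge an additive error to the term $\lambda\sigma^p$. From now on, $\alpha=\epsilon/20$.

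\begin{definition}[Relaxed dual coreset]\label{def:relaxed}
A distribution $Q$ on $X$ is a relaxed dual coreset for $\ell$ at radius $\sigma$ if, in both orders,
\begin{equation}\label{eq:relaxed}
\mu h[(1-5\alpha)\ell]\le\nu h[\ell]+3\alpha\sigma^p.
\end{equation}
\end{definition}

\begin{lemma}[Sufficiency]\label{lem:suff}
For every loss $\ell$ there is a set $\Lambda_\ell$ of at most $\lceil2/\alpha\rceil$ positive numbers, independent of $Q$, with the following property. If $Q$ is a relaxed dual coreset for $\ell/\lambda$ for all $\lambda\in\Lambda_\ell$, then $Q$ is an $\epsilon$-coreset for $\ell$.
\end{lemma}

The next lemma explains why the loss needs no regularity. By rescaling the metric, assume that $\sigma=1/K$, so that $X$ has diameter at most $1$. Define
\[
t_j=2^j\sigma^p,\qquad r_j=t_j^{1/p},\qquad b_j=\min\{1,2p/r_j\}\qquad(0\le j\le J),
\]
where $J$ is the least integer with $r_J\ge2p/\alpha$. Then $J\le C\log(K/\alpha)$, and
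\begin{equation}\label{eq:range}
1/K\le r_j\le4p/\alpha,\qquad t_jb_j^2\le C\alpha^{2-\bar p}.
\end{equation}
The last bound holds because $t_jb_j^2\le1$ if $r_j\le1$, and $t_jb_j^2\le4p^2r_j^{p-2}$ otherwise. It is the source of the transition at $p=2$.

Given a loss $\ell$, put $u=\ell/(1+\alpha)$ and
\begin{align*}
a&=\sup\big(\{0\}\cup\{u(z)-\dd^p(x,z):x\in X,\ u(z)>t_J\}\big),\\
g_j&=h[\min\{u,t_j\}],\quad g_{-1}=0,\qquad \Delta_j=\max\{a,g_j\}-\max\{a,g_{j-1}\}.
\end{align*}
The \textbf{layers} of $\ell$ are the functions $f_j=(\Delta_j-\min_X\Delta_j)/t_j$ on $X$. We also set $c_\ell=a+\sum_j\min_X\Delta_j$. If $a=\infty$, we instead set $f_j=0$ and $c_\ell=\infty$.

\begin{lemma}[Layer decomposition]\label{lem:layer}
For every loss $\ell$, we have $0\le f_j\le b_j$ and, at every point of $X$,
\[
h[(1-5\alpha)\ell]\le c_\ell+2\alpha\sigma^p+\sum_{j=0}^Jt_j(f_j-\alpha)_+,\qquad c_\ell+\sum_{j=0}^Jt_jf_j\le h[\ell].
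\]
\end{lemma}

Thus all values of the loss above $t_J$ collapse into one constant, which has the same mean under $P$ and $Q$. Integrating the two inequalities shows that $Q$ is a relaxed dual coreset for $\ell$ whenever, in both orders,
\begin{equation}\label{eq:goal}
\sum_{j=0}^Jt_j\big[\mu(f_j-\alpha)_+-\nu f_j\big]\le\alpha\sigma^p.
\end{equation}

\section{The Construction of Coresets}

\subsection{The Construction Algorithm}

Neither of the following procedures evaluates a loss.

\textbf{Uniform sampling.} Draw $s$ independent points from $P$ and return their empirical distribution $Q$.

\textbf{Ring sampling.} For data with outliers, fix any $\xi_0\in\Xi$ and let $\rho^p=\frac1n\sum_i\dd^p(\xi_i,\xi_0)$, which we assume is positive. Split the data into the rings
\[
X_0=\{\xi_l:\dd(\xi_l,\xi_0)\le\rho\},\qquad X_i=\{\xi_l:2^{i-1}\rho<\dd(\xi_l,\xi_0)\le2^i\rho\}\quad(1\le i\le\lceil\log_2n\rceil).
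\]
Draw $s$ independent uniform points from each nonempty ring $X_i$, and give each of them mass $P(X_i)/s$.

\subsection{Theoretical Analysis}

\begin{theorem}[All low-rank losses]\label{thm:rank}
Let $\Xi=\R^m$ be Euclidean, let Assumption~\ref{ass} hold, and let $\Psi$ be as in \eqref{eq:Psi}. There is $C_0=C_0(p,k)$ such that uniform sampling with
\[
s=\Big\lceil C_0\,M\,\Psi\,\log^4\frac{KM}{\epsilon\delta}\Big\rceil
\]
returns, with probability at least $1-\delta$, an $\epsilon$-coreset for $\cL_{k,M}$ simultaneously at all radii $\sigma'\ge\sigma$.
\end{theorem}

\begin{theorem}[Arbitrary metric spaces]\label{thm:finite}
Let Assumption~\ref{ass} hold, and let $\cL$ be any family of $N$ losses. There is $C_0=C_0(p)$ such that uniform sampling with
\[
s\ge C_0\,K^p\epsilon^{-\bar p}\log\frac{2N}{\epsilon\delta}
\]
returns an $\epsilon$-coreset for $\cL$ with probability at least $1-\delta$.
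\end{theorem}

For Theorem~\ref{thm:rank} we must establish \eqref{eq:goal} uniformly over the losses. The shift by $\alpha$ in \eqref{eq:goal} gives a deviation bound of order $1/s$.

\begin{lemma}[Chaining with a shift]\label{lem:chain}
Let $\cF$ be a class of functions $X\to[0,b]$. Let $\eta_i=2^i\alpha/4$, and let $I\ge0$ be the least integer with $\eta_I\ge b$. Suppose that, for each $i<I$, the restriction of $\cF$ to any $2s$ points of $X$ has $\eta_i$-entropy at most $H_i$. Then, with probability at least $1-\delta$, uniform sampling satisfies in both orders
\[
\sup_{f\in\cF}\{\mu(f-\alpha)_+-\nu f\}\le\frac{900I}{s\alpha}\sum_{i<I}\eta_i^2\Big(2H_i+\log\frac2\delta\Big).
\]
\end{lemma}

\begin{lemma}[Entropy of the layers]\label{lem:entropy}
Let $\cF_j$ be the class of the $j$-th layers of all losses in $\cL_{k,M}$. Let $r=r_j$ and $0<\eta\le b_j$. The restriction of $\cF_j$ to any $2s$ points of $X$ has $\eta$-entropy at most
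\[
CM\Big[(r\eta)^{-2}\log\frac{2s}{\eta}+(r\eta)^{-k/2}+r^{-k}\eta^{-k/q}\Big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $\zeta=\log(KM/(\epsilon\delta))$ and $C_0\ge3$. Apply Lemmas~\ref{lem:chain} and~\ref{lem:entropy} to each $\cF_j$, with failure probability $\delta/(J+1)$. We have $I,J\le C\zeta$ and $\log(2s/\eta_i)\le C\zeta\log C_0$. Since $r_j\eta_i\le2p$ for $i<I$, the term $\log(2(J+1)/\delta)$ is at most $C\zeta(r_j\eta_i)^{-2}$. Hence, with probability at least $1-\delta$, for all $\ell\in\cL_{k,M}$ the left side of \eqref{eq:goal} is at most
\begin{equation}\label{eq:total}
\alpha\sigma^p\cdot\frac{CM\zeta^4\log C_0}{s}\cdot\max_{r,\eta}\ \frac{K^p}{\alpha^2}\,r^p\eta^2\Big[(r\eta)^{-2}+(r\eta)^{-k/2}+r^{-k}\eta^{-k/q}\Big].
\end{equation}
The maximum is over $1/K\le r\le4p/\alpha$ and $\alpha/4\le\eta\le\min\{1,2p/r\}$. We show that it is at most $C\Psi$. Put $\omega=\max\{2,k/q\}$.
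\begin{itemize}
\item The first term contributes $K^p\alpha^{-2}r^{p-2}\le C(K/\alpha)^{\bar p}$.
\item If $r\le1$, the second term is at most the third. The third contributes
\[
K^p\alpha^{-2}r^{p-k}\eta^{2-k/q}\le CK^{\max\{p,k\}}\alpha^{-\omega}.
\]
\item If $r\ge1$, the second and third terms are at most $C(r\eta)^{-\omega}$, because $r\eta\le2p$. They contribute at most
\[
CK^p\alpha^{-2}r^{p-\omega}\eta^{2-\omega}\le CK^p\alpha^{-\max\{p,\omega\}}.
\]
\end{itemize}
It remains to check that $K^p\alpha^{-\omega}\le C\Psi$. If $\omega\le\bar p$, the first term of $\Psi$ gives this. Otherwise $k\ge k/q=\omega>p$, and the second term gives it.

For large $C_0$, \eqref{eq:total} is therefore at most $\alpha\sigma^p$. So $Q$ is a relaxed dual coreset for every loss in $\cL_{k,M}$ at radius $\sigma$, and hence at every larger radius. The class is closed under multiplication by positive numbers, so Lemma~\ref{lem:suff} completes the proof.
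\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix one loss, with layers $f_j$, and put
\[
F=\sum_jt_j(f_j-\alpha)_+,\qquad V=\alpha\sum_jt_j\one\{f_j>\alpha\}.
\]
Then $F+V\le\sum_jt_jf_j$. At a point where $F>0$, let $j$ be the largest index with $f_j>\alpha$. By \eqref{eq:range},
\[
F\le\sum_{i\le j}t_ib_i\le C\alpha^{1-\bar p/2}\sqrt{t_j},\qquad V\ge\alpha t_j,\qquad t_j\le C\alpha^{-p}.
\]
So for a suitable $\kappa=C\alpha^{1-\bar p}$, the function $Y=F/\kappa$ satisfies $0\le Y\le1/2$ and $Y^2\le V/\kappa$. On $[0,1/2]$ we have $e^y\le1+y+y^2$ and $e^{-y-y^2}\le1-y$. Therefore
\[
\E e^{sQY}\le e^{sP(Y+Y^2)},\qquad \E e^{-sQ(Y+Y^2)}\le e^{-sPY}.
\]
By Markov's inequality, with probability at least $1-\delta'$ we have in both orders
\[
\mu F\le\nu(F+V)+\kappa\log(2/\delta')/s.
\]
This gives \eqref{eq:goal} once $s\ge CK^p\alpha^{-\bar p}\log(2/\delta')$. Take a union bound over the at most $N\lceil2/\alpha\rceil$ losses $\ell/\lambda$ with $\ell\in\cL$ and $\lambda\in\Lambda_\ell$, and apply Lemma~\ref{lem:suff}.
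\end{proof}

\begin{corollary}[Data with outliers]\label{cor:moment}
Drop Assumption~\ref{ass} and let $K=\max\{2,6\rho/\sigma\}$. Theorems~\ref{thm:rank} and~\ref{thm:finite} hold for ring sampling, with $\delta$ replaced by $\delta/(1+\lceil\log_2n\rceil)$ in the formulas for $s$.
\end{corollary}

\section{Lower Bounds}

The following bounds apply to every weighted subset, including those chosen with full knowledge of the losses and with unlimited computation.

\begin{theorem}\label{thm:lower}
There is $\epsilon_0=\epsilon_0(p,k)>0$ such that the following hold for all $\epsilon\le\epsilon_0$ and $K\ge2$.
\begin{enumerate}
\item[(i)] For every $M\ge1$, there is a Euclidean dataset satisfying Assumption~\ref{ass} on which every $\epsilon$-coreset for $\cL_{k,M}$ has size at least $cM\Psi/\log^{3k/2}(1/\epsilon)$. The logarithm can be omitted unless $k=3$ and $3/2<p<3$.
\item[(ii)] For every $N\ge(K/\epsilon)^{12p}$, there are a finite metric space, a dataset satisfying Assumption~\ref{ass}, and at most $N$ losses with values in $\{0,1\}$, for which every $\epsilon$-coreset has size at least $cK^p\epsilon^{-\bar p}\log N$.
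\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $p$ arises as follows. Let the diameter be $1$. The adversary can move a mass of about $(\epsilon/K)^p$ over a distance of about $1/\epsilon$. At that range, the choice of starting point still changes the cost by a factor $1+\Omega(\epsilon)$. So a coreset must meet every set of that mass which the losses can single out.
\end{remark}

\section{Applications}

\subsection{Classification and Regression}

Let $\Xi=\R^m\times\mathbb Y$ with $\mathbb Y\subseteq\R$ closed. As in \cite{HHLD22}, use the feature-label metric $\|x-x'\|+\frac\gamma2|y-y'|$.

\begin{corollary}\label{cor:glm}
Let Assumption~\ref{ass} hold, and let $\cL$ consist of all losses $L(\theta^\top x,y)$ with $\theta\in\R^m$ and $L\ge0$ Borel. If $\|\cdot\|$ is Euclidean, then $\tilde O((K/\epsilon)^{\bar p})$ uniform samples form an $\epsilon$-coreset for $\cL$ with probability at least $1-\delta$. For an arbitrary norm, $\tilde O(mK^p\epsilon^{-\bar p}+(K/\epsilon)^2)$ samples suffice.
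\end{corollary}

One sample thus serves support vector machines, logistic regression, Huber regression and the $0$--$1$ loss together, with no bound on $\theta$.

\subsection{Piecewise Affine Losses and Scenario Reduction}

The losses $\max_{i\le M}(\langle v_i,z\rangle+\beta_i)_+$ form a standard tractable class in \WDRO{} \cite{EK18}. They lie in $\cL_{1,M}$, and the first two constructions in Appendix~\ref{app:lower} use only such losses. Their optimal dimension-free coreset size is therefore $\tilde\Theta(M(K/\epsilon)^{\bar p})$.

For $k=m$, the class $\cL_{m,1}$ contains \emph{all} losses on $\R^m$. The third and fourth constructions in Appendix~\ref{app:lower} then lie in $\R^m$. So, for fixed $m\ge2p$, the optimal size of a coreset that works for every \WDRO{} problem on the given data is $\tilde\Theta(K^m\epsilon^{-m/q})$. By comparison, approximating $P$ within $\epsilon\sigma$ in $W_p$ can require order $(K/\epsilon)^m$ points.

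\subsection{General Parametric Models}

\begin{corollary}\label{cor:lip}
Let Assumption~\ref{ass} hold in any metric space, and let $\Theta$ lie in a ball of radius $l$ in $\R^d$. Suppose that
\[
|\ell(\theta,z)-\ell(\theta',z)|\le L|\theta-\theta'|\big(1+\dd^p(z,X)/\sigma^p\big)\qquad(\theta,\theta'\in\Theta,\ z\in\Xi),
\]
and that $R_*=\inf_\theta R^P(\ell(\theta,\cdot))\in(0,\infty)$. Then, with probability at least $1-\delta$, a uniform sample of size
\[
O\Big(K^p\epsilon^{-\bar p}\Big[d\log\Big(2+\frac{Ll}{\epsilon R_*}\Big)+\log\frac{2}{\epsilon\delta}\Big]\Big)
\]
is an $\epsilon$-coreset for $\{\ell(\theta,\cdot):\theta\in\Theta\}$.
\end{corollary}

\subsection{Adversarial Training}

Huang et al.\ \cite{HHLD22} ask about coresets for adversarial training, which is the case $p=\infty$. The lower bound $(K/\epsilon)^p$ suggests that the phenomenon of this paper stops there. The usual separation argument (cf.\ \cite{MSSW18}) confirms it. Take $e^{\Omega(m)}$ unit vectors $v_i\in\R^m$ with pairwise inner products at most $1/2$, and let $\xi_i=v_i/2$. For any $\sigma$, the adversarial loss of $(\langle v_i,z\rangle-\sigma-2/5)_+$ is positive at $\xi_i$ and zero at every other data point. Hence no proper subset gives any multiplicative guarantee.

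\section{Conclusion}

For every finite order $p$, Wasserstein robustness yields small coresets without any regularity of the loss, and uniform sampling is optimal in the worst case up to logarithmic factors. We have not removed the logarithms from Theorem~\ref{thm:rank}, nor optimized the dependence of the constants on $p$ and $k$. It also remains open to find the exact size for non-Euclidean norms, and for $\cL_{k,M}$ when the ambient dimension is small, where careful weighting can beat sampling.

\begin{thebibliography}{99}\small
\bibitem{AMOP26} M.~Alishahi, A.~Munteanu, S.~Omlor and J.~M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
\bibitem{AP24} M.~Alishahi and J.~M. Phillips. No dimensional sampling coresets for classification. \emph{ICML}, 2024.
\bibitem{ABI86} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.
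\bibitem{AIM23} W.~Azizian, F.~Iutzeler and J.~Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. arXiv:2305.17076, 2023.
\bibitem{Berger97} B.~Berger. The fourth moment method. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{BS26} J.~Birrell and X.~Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.
\bibitem{BM19} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{Boe24} M.~T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.
\bibitem{Bro76} E.~M. Bronshtein. $\epsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
\bibitem{Chen09} K.~Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. \emph{SIAM J. Comput.} 39, 2009.
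\bibitem{CRLVP20} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\bibitem{CIMPS19} R.~R. Curtin, S.~Im, B.~Moseley, K.~Pruhs and A.~Samadian. On coresets for regularized loss minimization. arXiv:1905.10845, 2019.
\bibitem{Gao20} R.~Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. arXiv:2009.04382, 2020.
\bibitem{GK23} R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math. Oper. Res.} 48, 2023.
\bibitem{HHLD22} R.~Huang, J.~Huang, W.~Liu and H.~Ding. Coresets for Wasserstein distributionally robust optimization problems. \emph{NeurIPS}, 2022.
\bibitem{HSM22} S.~Hundrieser, T.~Staudt and A.~Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.
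\bibitem{KSW25} D.~Kuhn, S.~Shafiee and W.~Wiesemann. Distributionally robust optimization. \emph{Acta Numerica} 34, 2025.
\bibitem{LM24} T.~Le and J.~Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981, 2024.
\bibitem{LR18} J.~Lee and M.~Raginsky. Minimax statistical learning with Wasserstein distances. \emph{NeurIPS}, 2018.
\bibitem{LLS01} Y.~Li, P.~M. Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. Syst. Sci.} 62, 2001.
\bibitem{LRS15} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{MNW24} T.~Manole and J.~Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem{EK18} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \emph{Math. Program.} 171, 2018.
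\bibitem{MSSW18} A.~Munteanu, C.~Schwiegelshohn, C.~Sohler and D.~P. Woodruff. On coresets for logistic regression. \emph{NeurIPS}, 2018.
\bibitem{SKE19} S.~Shafieezadeh-Abadeh, D.~Kuhn and P.~Mohajerin Esfahani. Regularization via mass transportation. \emph{JMLR} 20, 2019.
\bibitem{VW96} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WBVS22} I.~Wang, C.~Becker, B.~Van Parys and B.~Stellato. Mean robust optimization. arXiv:2207.10820, 2022.
\bibitem{Zhang02} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR} 2, 2002.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:dual}}

For $\beta\ge0$, let $V(\beta)$ be the supremum of $\int\ell(z)\,\mathrm d\pi(x,z)$ over couplings $\pi$ with first marginal $\mu$ and $\int\dd^p\,\mathrm d\pi\le\beta$. Then $V$ is nonnegative, nondecreasing and concave. Moreover, $V(\sigma^p)\le R^\mu(\ell)\le V(\beta)$ for all $\beta>\sigma^p$. Optimizing separately over the finitely many atoms of $\mu$ gives
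\[
\sup_{\beta\ge0}\{V(\beta)-\lambda\beta\}=\lambda\,\mu h[\ell/\lambda],
\]
so $\Phi^\mu_\ell(\lambda)\ge V(\sigma^p)$. If $V$ is infinite somewhere, concavity makes it infinite on $(0,\infty)$, and both sides of the proposition are infinite. Otherwise $V$ is continuous at $\sigma^p$, so $R^\mu(\ell)=V(\sigma^p)$, and $V$ has a supergradient $\lambda_0\ge0$ there. For $\lambda>\lambda_0$ we get $\Phi^\mu_\ell(\lambda)\le V(\sigma^p)+(\lambda-\lambda_0)\sigma^p$. Let $\lambda\downarrow\lambda_0$. \qed

\subsection{Proof of Lemma~\ref{lem:suff}}

Let $R=R^P(\ell)$. If $R=0$, then $\ell\equiv0$, since a small mass can be moved to any point. The inequality $\dd^p(y,z)\le2^{p-1}(\dd^p(x,z)+\dd^p(x,y))$ gives
\[
h[2^{1-p}\ell/\lambda](x)\le2^{1-p}h[\ell/\lambda](y)+\dd^p(x,y).
\]
So, by Proposition~\ref{prop:dual}, $R^Q(\ell)$ is infinite exactly when $R$ is. We may thus assume $0<R<\infty$. Set
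\[
\Lambda_\ell=\{i\alpha R/\sigma^p:1\le i\le\lceil2/\alpha\rceil\}.
\]
For $\lambda\in\Lambda_\ell$, inequality \eqref{eq:relaxed} for $\ell/\lambda$ and $\alpha\le1/20$ give, in both orders,
\[
R^\mu(\ell)\le\Phi^\mu_\ell\Big(\frac\lambda{1-5\alpha}\Big)\le\frac{1+3\alpha}{1-5\alpha}\,\Phi^\nu_\ell(\lambda)\le(1+11\alpha)\Phi^\nu_\ell(\lambda).
\]
Suppose $R^\nu(\ell)<2R$. Then the infimum of $\Phi^\nu_\ell$ is approached along multipliers $\lambda\le2R/\sigma^p$. Rounding such a $\lambda$ up to $\Lambda_\ell$ increases $\Phi^\nu_\ell$ by at most $\alpha R$. Hence
\[
R^\mu(\ell)\le(1+11\alpha)(R^\nu(\ell)+\alpha R).
\]
Taking $\nu=P$ gives $R^Q(\ell)\le(1+13\alpha)R<2R$. We may then take $\nu=Q$, which gives $R^Q(\ell)\ge(1-12\alpha)R$. \qed

\subsection{Proof of Lemma~\ref{lem:layer}}

We first show that $a\le h[\ell](y)$ for every $y\in X$. Let $x\in X$ and $u(z)=r^p>t_J$. Since $h[\ell]\ge0$, we may assume $\dd(x,z)\le r$. As $\dd(x,y)\le1$ and $r\ge2p/\alpha$, convexity of $t\mapsto t^p$ gives
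\[
\dd^p(y,z)-\dd^p(x,z)\le(r+1)^p-r^p\le(e^{\alpha/2}-1)r^p\le\alpha u(z).
\]
Thus $u(z)-\dd^p(x,z)\le\ell(z)-\dd^p(y,z)\le h[\ell](y)$, as claimed. This settles the case $a=\infty$, so let $a<\infty$. Telescoping gives
\[
c_\ell+\sum_jt_jf_j=\max\{a,g_J\}\le h[\ell],
\]
which is the second inequality.

Next, $0\le\Delta_j\le g_j-g_{j-1}\le t_j$. By Claim~\ref{cl:lip}, both $g_j$ and $g_{j-1}$ are $pr_j^{p-1}$-Lipschitz. So $\Delta_j/t_j$ is $(2p/r_j)$-Lipschitz, and $0\le f_j\le b_j$ follows.

For the first inequality, note that $(1-5\alpha)\ell\le(1-4\alpha)u$. Fix $x\in X$ and $z\in\Xi$. If $u(z)>t_J$, then $u(z)-\dd^p(x,z)\le a\le c_\ell$. Otherwise let $j$ be the least index with $u(z)\le t_j$, so that $t_j\le2u(z)+\sigma^p$. Then
\[
u(z)-\dd^p(x,z)\le\max\{a,g_j(x)\}\le c_\ell+\sum_{i\le j}t_if_i(x)\le c_\ell+\sum_{i=0}^Jt_i(f_i(x)-\alpha)_++2\alpha t_j.
\]
In both cases,
\[
(1-4\alpha)u(z)-\dd^p(x,z)\le c_\ell+2\alpha\sigma^p+\sum_it_i(f_i(x)-\alpha)_+.
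\]
Take the supremum over $z$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

If $I=0$, then $(f-\alpha)_+=0$ and there is nothing to prove. Let
\[
Z(\mu,\nu)=\sup_{f\in\cF}\{\mu(f-\alpha)_+-\nu f\},
\]
and let $Q'$ be an independent copy of $Q$. The function $Z$ is convex in each argument. By Jensen's inequality, for $\theta>0$ both $\E e^{\theta sZ(Q,P)}$ and $\E e^{\theta sZ(P,Q)}$ are at most $\E e^{\theta sZ(Q,Q')}$. Condition on the $s$ unordered pairs $\{x_l,x_l'\}$ formed by the two samples. The orders within the pairs remain independent and uniform. All functions below are restricted to these $2s$ points.

Fix a smallest $\eta_i$-cover for each $i\le I$. For $f\in\cF$, let $v_i$ be an element of that cover within $\eta_i$ of $f$, and put $\phi_i=(v_i-2\eta_i)_+$. Then
\[
(f-3\eta_i)_+\le\phi_i\le(f-\eta_i)_+.
\]
With $A=\{f>\eta_0\}$, it follows that $\phi_I=0$ and $(f-\alpha)_+\le\phi_0\le f-\eta_0\one_A$. The increment $d_i=\phi_i-\phi_{i+1}$ satisfies $|d_i|\le5\eta_i\one_A$. As $f$ varies, $d_i$ ranges over a set $D_i$ of at most $e^{2H_i}$ functions. Put $w=\eta_0/I$. Then
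\[
Q(f-\alpha)_+-Q'f\le(Q-Q')\phi_0-\eta_0Q'(A)\le\sum_{i<I}Z_i,
\]
where $Z_i=\max_{d\in D_i}\{(Q-Q')d-wQ'(d\ne0)\}$.

Fix $d\in D_i$, and let $W_l=d(x_l)-d(x_l')-w\one\{d(x_l')\ne0\}$. If $d$ vanishes on the $l$-th pair, then $W_l=0$. Otherwise $\E W_l\le-w/2$ and $|W_l|\le15\eta_i$. With $\theta_i=w/(225\eta_i^2)$, Hoeffding's lemma gives
\[
\E e^{\theta_iW_l}\le\exp\big(-\theta_iw/2+\theta_i^2(30\eta_i)^2/8\big)=1.
\]
Multiplying over $l$ and summing over $d$ gives $\E e^{\theta_isZ_i}\le e^{2H_i}$. Define $\theta$ by $1/\theta=\sum_{i<I}1/\theta_i$. H\"older's inequality yields
\[
\E e^{\theta sZ(Q,Q')}\le\prod_{i<I}\big(\E e^{\theta_isZ_i}\big)^{\theta/\theta_i}\le\exp\Big(\theta\sum_{i<I}2H_i/\theta_i\Big).
\]
This bound does not depend on the conditioning. Apply Markov's inequality to each order with failure probability $\delta/2$, and use $1/\theta_i=900I\eta_i^2/\alpha$. \qed

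\subsection{Proof of Lemma~\ref{lem:entropy}}

Translate so that $0\in X$; then $X$ lies in the unit ball. Let $Y\subseteq X$ have at most $2s$ points. We may assume $m\ge k$, by adding coordinates on which the losses do not depend. First consider one piece $u(z)=L(Uz)$. After changing $L$, we may assume that $U$ has orthonormal rows. The distance from $x$ to $\{z:Uz=rw\}$ is $|Ux-rw|$. So Claim~\ref{cl:lip} gives
\[
r^{-p}h[\min\{u,r^p\}](x)=\Gamma(Ux/r),\qquad \Gamma(y)=\sup_{w\in\R^k}\{\varphi(w)-\psi(|y-w|)\},
\]
for some $\varphi:\R^k\to[0,1]$. The function $\Gamma$ is $p$-Lipschitz with values in $[0,1]$. For $x\in X$ we have $Ux/r\in[-B,B]^k$, where $B=1/r$.

\emph{Step 1: covering $\Gamma$.} If $p\ge2$, let $\tilde\psi=\psi$. If $p<2$, let $\tau=\eta^{1/p}$, and obtain $\tilde\psi$ by replacing $\psi$ on $[0,\tau]$ with $\frac p2\tau^{p-2}t^2+(1-\frac p2)\tau^p$. In both cases $|\tilde\psi-\psi|\le\eta$, and $\tilde\psi$ is $p$-Lipschitz with $\tilde\psi'(0)=0$. Its derivative is $\kappa$-Lipschitz, where $\kappa=p^2\eta^{1-2/q}$.

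Hence $t\mapsto\kappa t^2/2-\tilde\psi(t)$ is convex and nondecreasing, and so $v\mapsto\kappa|v|^2/2-\tilde\psi(|v|)$ is convex. Define $\tilde\Gamma$ like $\Gamma$, using $\tilde\psi$. Then $|\tilde\Gamma-\Gamma|\le\eta$, and $\tilde\Gamma(y)+\kappa|y|^2/2$ is a supremum of convex functions. On $[-B,B]^k$ it is $(p+\sqrt k\kappa B)$-Lipschitz. Apply Proposition~\ref{prop:ent}, and round $\tilde\Gamma(0)$ to a multiple of $\eta$. The $3\eta$-entropy of the functions $\Gamma$ on this cube is then at most
\[
C\Big(\frac{B+\kappa B^2}\eta\Big)^{k/2}+C\log\frac2\eta\le C\Big[(r\eta)^{-k/2}+r^{-k}\eta^{-k/q}+\log\frac2\eta\Big].
\]

\emph{Step 2: covering $U$.} Let $v$ be a row of $U$, and let $\beta=r\eta/\sqrt k$. Start from $w=0$. While some $x\in Y$ has $|\langle v-w,x\rangle|>\beta$, add $\beta\,\mathrm{sign}(\langle v-w,x\rangle)\,x$ to $w$. Each step reduces $|v-w|^2$ by at least $\beta^2$. So there are at most $\beta^{-2}$ steps, and at most $(4s+1)^{1/\beta^2}$ possible outcomes. Do this for every row, and clip the values $\langle w,x\rangle$ to $[-1,1]$. On $Y$, the map $x\mapsto Ux/r$ is then within Euclidean distance $\eta$ of one of $\exp(C(r\eta)^{-2}\log2s)$ maps into $[-B,B]^k$. Composing these maps with the cover from Step~1 gives a $(p+3)\eta$-cover of the functions $\Gamma(Ux/r)$ on $Y$.

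\emph{Step 3: covering the layer.} Truncation and $h$ both commute with maxima. So $g_j/t_j$ is a maximum of $M$ functions of the kind just covered. For $j\ge1$, the same holds for $g_{j-1}/t_{j-1}$, with $r_{j-1}\in[r/2,r]$ in place of $r$. Replacing $a$ by $\min\{a,t_j\}$ does not change $\Delta_j$. Thus $f_j$ is a fixed $C$-Lipschitz function of these two functions and of two numbers in $[0,1]$, namely $\min\{a/t_j,1\}$ and $\min_X\Delta_j/t_j$. Cover each ingredient at scale $\eta/C$. The terms $\log(2/\eta)$ are absorbed because $r\eta\le2p$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In each construction, $\sigma=1/K$ and $P$ is uniform on $n$ distinct points forming a set of diameter at most $1$. We suppose that $Q$ is an $\epsilon$-coreset of size at most $n/2$, and derive a contradiction. Let $A$ be the set of points omitted by $Q$, so $P(A)\ge1/2$. We take $\epsilon_0$ small wherever needed. Two lemmas come first.

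Let $X_0$ be a finite set of nonzero vectors of norm at most $1/2$. Call $g:X_0\to[0,\infty)$ \emph{realizable} if some $\ell\in\cL_{k,1}$ has $h[\ell](0)=0$ and $h[\ell]=g$ on $X_0$, with the supremum at each $x\in X_0$ attained within distance $\sigma$ of $x$.

\begin{lemma}[Necessity of dual approximation]\label{lem:nec}
Let $X$ be the union of $M$ copies of $X_0$ in mutually orthogonal subspaces, and let $g:X\to[0,\infty)$ be realizable on each copy. Every $\epsilon$-coreset $Q$ for $\cL_{k,M}$ satisfies $|Pg-Qg|\le\epsilon(\sigma^p+Pg)$.
\end{lemma}

\begin{proof}
Compose the loss of each copy with the orthogonal projection onto its subspace, and let $\ell$ be the maximum of these $M$ pieces. Each projection sends the other copies to $0$. So $h[\ell]=g$ on $X$, with the suprema attained within distance $\sigma$. We may take the matrix of the first piece to be nonzero. Let $v$ be a unit vector in its row space, and put
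\[
\ell_\infty(z)=\Big(\langle v,z\rangle-\max_{x\in X}\langle v,x\rangle\Big)_+^p,\qquad\ell'=\max\{\ell,\ell_\infty\}.
\]
Since $\ell_\infty$ can be merged into the first piece, $\ell'\in\cL_{k,M}$. For $x\in X$ we have $\ell_\infty(z)\le|z-x|^p$, so $h[\ell']=g$ on $X$. For $\lambda<1$, the growth of $\ell_\infty$ makes $h[\ell'/\lambda]$ infinite. For $\lambda\ge1$, the attaining points give $\lambda h[\ell'/\lambda]\ge g-(\lambda-1)\sigma^p$. So $\lambda=1$ is optimal in Proposition~\ref{prop:dual}, and $R^\mu(\ell')=\sigma^p+\mu g$ for every $\mu$ on $X$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $b\ge2$ and $D=\lceil3\log_2b\rceil$. There are $w_1,\dots,w_b\in\{0,1\}^D$ with the following property. Let $G\subseteq X$ be a disjoint union of groups, each indexed by $\{1,\dots,b\}$, and suppose $|A\cap G|\ge|G|/2$. Then there are $v\in\{0,1\}^D$ and $S\subseteq G$ such that $S$ meets each group in one of the two parity classes of $i\mapsto\langle v,w_i\rangle$, and
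\[
|P(S)-Q(S)|\ge P(G)/(7\sqrt b).
\]
\end{lemma}

\begin{proof}
Choose the $w_i$ greedily, avoiding earlier vectors and sums modulo $2$ of three earlier vectors. Fewer than $b^3\le2^D$ vectors are excluded at each step. The $w_i$ are then distinct, and no four distinct ones sum to zero modulo $2$.

For uniform $v$ and $a\in\R^b$, the variable $Y=\sum_ia_i(-1)^{\langle v,w_i\rangle}$ has $\E Y^2=|a|^2$ and $\E Y^4\le3|a|^4$. H\"older's inequality gives $\E|Y|\ge|a|/\sqrt3$. Let $a$ be the restriction of $P-Q$ to a group with $o$ omitted points. Then $|a|\ge\sqrt o/n\ge o/(n\sqrt b)$. So for some $v$, the sum of $|Y|$ over the groups is at least $P(G)/(2\sqrt{3b})$.

Let $S$ take from each group the parity class of larger $(P-Q)$-mass. The sum then equals $(P-Q)(S)-(P-Q)(G\setminus S)$. Since $4\sqrt3<7$, either $S$ or $G\setminus S$ has the required property.
\end{proof}

\paragraph{Part (i).} We give five constructions.

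\emph{1. The bound $cM(K/\epsilon)^2$.} Let $b=\lfloor K^2/(64\epsilon^2)\rfloor$, $n=2Mb$ and $\xi_i=e_i/\sqrt2\in\R^n$. Choose disjoint sets $A_1,\dots,A_M\subseteq A$ of size $b$. Put $v_j=b^{-1/2}\sum_{\xi_i\in A_j}e_i$ and $\ell(z)=\max_j\langle v_j,z\rangle_+$. This loss is $1$-Lipschitz and vanishes on the support of $Q$, so $R^Q(\ell)\le\sigma$. Moving each $A_j$ by $\sigma v_j$, and all other points by $\sigma v_1$, shows that
\[
R^P(\ell)\ge\sigma+(8b)^{-1/2}\ge(1+\sqrt8\,\epsilon)\sigma.
\]
This is a contradiction, since $(1-\epsilon)(1+\sqrt8\,\epsilon)>1$.

\emph{2. The bound $cM(K/\epsilon)^p$ for $p\ge2$.} Let $n=M\lfloor(K/(4\epsilon))^p\rfloor\ge2M$ and $\xi_i=e_i/\sqrt2$. Let $S$ index $M$ omitted points, and put
\[
r=1/(4\epsilon),\qquad r'=r+1/\sqrt2,\qquad \ell(z)=\max_{i\in S}(z_i-r')_+.
\]
For $y>0$ we have $\max_{t>0}(t-y)_+/t^p=\kappa y^{1-p}$, where $\kappa=(p-1)^{p-1}/p^p$, and the maximum is attained at $t=py/(p-1)$. For $x$ in the support of $Q$ we have $\ell(z)\le(|z-x|-r')_+$. Hence $R^Q(\ell)\le\kappa(r')^{1-p}\sigma^p$.

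For $P$, let $t=pr/(p-1)$. Move a total mass $(\sigma/t)^p\le M/n$ from the points indexed by $S$ a distance $t$ along their own axes. This gives $R^P(\ell)\ge\kappa r^{1-p}\sigma^p$. The ratio of the two bounds is $(r'/r)^{p-1}\ge1+\sqrt8\,\epsilon$, again a contradiction.

In the remaining constructions, $X$ consists of $M$ orthogonal copies of a set $X_0$, as in Lemma~\ref{lem:nec}.

\emph{3. The bound $cMK^k\epsilon^{-k/p}$.} Let $\beta=(5\epsilon)^{1/p}\sigma$ and $X_0=\beta\mathbb Z^k\cap(0,\frac1{2\sqrt k}]^k$. Then $|X_0|\ge cK^k\epsilon^{-k/p}$. For every $S\subseteq X_0$, the loss $\beta^p\one_S$ realizes the function $\beta^p\one_S$. Lemma~\ref{lem:nec} with $g=\beta^p\one_A$ gives $(1-\epsilon)\beta^pP(A)\le\epsilon\sigma^p$. Hence $\beta^p\le4\epsilon\sigma^p$, a contradiction.

\emph{4. The bound $cMK^k\epsilon^{-k/2}$ for $p\ge2$.} Let $\tau=\sigma/(20\sqrt k)$, and define $\beta$ by $\tau^{p-2}\beta^2=5(p+2)\epsilon\sigma^p$. For small $\epsilon$ we have $\beta\le\tau$. Let $X_0$ consist of the points of $\beta\mathbb Z^k\cap(0,10K\tau]^k$ that lie in one of the slabs
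\[
4j\tau\le x_1\le(4j+1)\tau,\qquad j=1,2,\dots
\]
These points have norm at most $1/2$. The cube contains at least $K$ full slabs, so $|X_0|\ge cK^k\epsilon^{-k/2}$. On slab $j$, put $\phi(x)=x_1-4j\tau\in[0,\tau]$. We claim that, for every $S\subseteq X_0$, the function
\[
g_S=p\tau^{p-1}\phi+\tau^{p-2}\beta^2\one_S
\]
is realizable. Define $\ell(y+\tau e_1)=\tau^p+g_S(y)$ for $y\in X_0$, and $\ell=0$ elsewhere. Then $\ell\le(p+2)\tau^p\le(2\tau)^p$. The point $y+\tau e_1$ is at distance at least $2\tau$ from the origin and from all slabs other than that of $y$. So its term in $h[\ell]$ is nonpositive there. For $x\in X_0\setminus\{y\}$ in the same slab as $y$, convexity of $t\mapsto t^{p/2}$ gives
\[
|y+\tau e_1-x|^p\ge\tau^p+\frac p2\tau^{p-2}\big(2\tau(\phi(y)-\phi(x))+\beta^2\big).
\]
Hence $\ell(y+\tau e_1)-|y+\tau e_1-x|^p\le p\tau^{p-1}\phi(x)\le g_S(x)$. Therefore $h[\ell](x)=g_S(x)$, attained at $x+\tau e_1$, which proves the claim.

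Define $g_\emptyset$ and $g_A$ on $X$ copy by copy. Both are at most $(p+1)\sigma^p$. Applying Lemma~\ref{lem:nec} to each and subtracting gives $\tau^{p-2}\beta^2P(A)\le2(p+2)\epsilon\sigma^p$. This contradicts the choice of $\beta$.

\emph{5. The bound $cMK^k\epsilon^{-2}/\log^{3k/2}(1/\epsilon)$.} Let $b=\lfloor(15\epsilon)^{-2}\rfloor$, and take $D$ and $w_1,\dots,w_b$ from Lemma~\ref{lem:signs}. Put
\[
\tau=\sigma\sqrt{D+1},\qquad T=\big\lfloor K/(4\sqrt k(D+1)^{3/2})\big\rfloor.
\]
If $T=0$, then $K\le C\log^{3/2}(1/\epsilon)$, and the bound follows from the first construction. Otherwise let
\[
X_0=\big\{(y,\tau w_i):y\in(D+1)\tau\{1,\dots,T\}^k,\ 1\le i\le b\big\}\subset\R^k\times\R^D.
\]
These points have norm at most $1/2$, and $n=MT^kb$ is of the required order. Points of the same copy with the same $y$ form a group.

For $v\in\{0,1\}^D$, the map $U_v(y,w)=y+\langle v,w\rangle e_1$ has operator norm at most $\sqrt{D+1}$. It sends $X_0$ into $\tau\mathbb Z^k\setminus\{0\}$, and the image of $(y,\tau w_i)$ determines both $y$ and $\langle v,w_i\rangle$. Let $S\subseteq X_0$ meet each group in a parity class for $v$, and put $\ell(z)=\sigma^p\one\{U_vz\in U_vS\}$. Every $z$ with $\ell(z)>0$ is at distance at least $\tau/\sqrt{D+1}=\sigma$ from the origin and from $X_0\setminus S$. So $\sigma^p\one_S$ is realizable.

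Now let $S\subseteq X$ be given by Lemma~\ref{lem:signs} with $G=X$. Then $|P(S)-Q(S)|\ge15\epsilon/7$, whereas Lemma~\ref{lem:nec} gives $|P(S)-Q(S)|\le2\epsilon$.

The largest of the five bounds is at least $cM\Psi/\log^{3k/2}(1/\epsilon)$. The fifth construction is needed only when $\bar p<k<2q$, that is, when $k=3$ and $3/2<p<3$.

\paragraph{Part (ii).} Let $T=\lfloor\frac14\log_2N\rfloor$. In both constructions, distinct data points are at distance $1$, and the data are divided into blocks of equal size. In some block $G$, at least half of the points are omitted.

\emph{1. The bound $cK^p\epsilon^{-2}\log N$.} Let $\Xi=X$ have $\lceil2K^p\rceil$ blocks, each made of $T$ groups of size $b=\lfloor(32\epsilon)^{-2}\rfloor$. For each block and each $v$, take as losses the indicators of all sets consisting of one parity class from each group of that block. There are at most $3K^p\cdot2b^3\cdot2^T\le N$ of them.

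For nonempty $S$ we have $R^\mu(\one_S)=\min\{1,\mu(S)+\sigma^p\}$. For our sets, $R^P(\one_S)\le\frac32\sigma^p\le\frac34$, and so $R^Q(\one_S)<1$. It follows that $|P(S)-Q(S)|\le\frac32\epsilon\sigma^p$. But Lemma~\ref{lem:signs} gives such a set in $G$ with $|P(S)-Q(S)|\ge\frac{32}{21}\epsilon\sigma^p$, a contradiction.

\emph{2. The bound $c(K/\epsilon)^p\log N$.} Let $r=1/(3\epsilon)$, and take $\lfloor\frac12(Kr)^p\rfloor$ blocks of size $2T$. For every $T$-element subset $S$ of a block, add a point $z_S$, joined to each point of $S$ by an edge of length $r$. Use the shortest-path metric, so that $z_S$ is at distance $r+1$ from $X\setminus S$. The losses are the indicators of the points $z_S$. There are at most $(K/\epsilon)^p4^T\le N$ of them.

Choose such a set $S\subseteq A\cap G$. Since $P(S)\ge(\sigma/r)^p$, we have $R^P(\one_{\{z_S\}})\ge(\sigma/r)^p$. On the other hand, $R^Q(\one_{\{z_S\}})\le(\sigma/(r+1))^p$. The ratio is at least $1+3\epsilon$, a contradiction. \qed

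\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
The rings cover the data, because $\dd(\xi_l,\xi_0)\le n^{1/p}\rho$. Ring $X_i$ has diameter at most $2^{i+1}\rho$. Put $\sigma_i=2^{i+1}\rho/K$. The proofs of the two theorems show that the sample of ring $i$ is a relaxed dual coreset of $P(\cdot\mid X_i)$ at radius $\sigma_i$. In the first case this holds for all of $\cL_{k,M}$. In the second it holds for the losses $\ell/\lambda$, where $\Lambda_\ell$ is defined from the whole of $P$. A union bound over the rings gives total failure probability at most $\delta$.

For $i\ge1$ and $\xi\in X_i$ we have $2^{i+1}\rho\le4\dd(\xi,\xi_0)$. Hence
\[
\sum_iP(X_i)\sigma_i^p\le(2^p+4^p)\rho^p/K^p\le\sigma^p.
\]
Averaging \eqref{eq:relaxed} over the rings, with weights $P(X_i)$, gives \eqref{eq:relaxed} for $P$ and $Q$ at radius $\sigma$. Apply Lemma~\ref{lem:suff}.
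\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
Rescale so that $\sigma=1/K$. After changing $L$, we may assume that $\theta$ has dual norm $1$. The distance from $x$ to $\{z:\theta^\top z=w\}$ is then $|\theta^\top x-w|$. Let $(x_1,y_1)$ be a data point. By Claim~\ref{cl:lip}, on $X$ the function $r^{-p}h[\min\{\ell,r^p\}]$ is a $[0,1]$-valued, $C$-Lipschitz function of
\[
\tfrac1r\big(\theta^\top(x-x_1),\ \tfrac\gamma2(y-y_1)\big)\in[-1/r,1/r]^2.
\]
By Proposition~\ref{prop:ent}, such Lipschitz functions have $\eta$-entropy at most $C((r\eta)^{-2}+\log(2/\eta))$.

In the Euclidean case, cover $\theta$ as in Step~2 of the proof of Lemma~\ref{lem:entropy}. Step~3 of that proof then bounds the entropy of a layer by $C(r\eta)^{-2}\log(2s/\eta)$. Only the first term of \eqref{eq:total} remains, and it gives $\tilde O((K/\epsilon)^{\bar p})$.

For a general norm, use an $r\eta$-net of the dual unit ball, of size at most $(1+2/(r\eta))^m$. For $\alpha/4\le\eta\le b_j$, the entropy of a layer is at most $C(r\eta)^{-2}\log(2/\eta)+Cm\log(K/\alpha)$. The first term again contributes $\tilde O((K/\epsilon)^{\bar p})$. By \eqref{eq:range}, the second contributes $\tilde O(mK^p\epsilon^{-\bar p})$. Finally, $(K/\epsilon)^{\bar p}\le K^p\epsilon^{-\bar p}+(K/\epsilon)^2$.
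\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Let $\mu$ be a distribution on $X$. Under any distribution within $W_p$-distance $\sigma$ of $\mu$, the mean of $\dd^p(z,X)$ is at most $\sigma^p$. So $R^P$ and $R^Q$ are both $2L$-Lipschitz functions of $\theta$. Take a $\beta$-net of $\Theta$ with $\beta=\epsilon R_*/(16L)$ and at most $(1+2l/\beta)^d$ points. Apply Theorem~\ref{thm:finite} to the net with accuracy $\epsilon/2$. Then, for every $\theta\in\Theta$,
\[
|R^Q-R^P|\le4L\beta+\tfrac\epsilon2(R^P+2L\beta)\le\epsilon R^P.\qedhere
\]
\end{proof}

\end{document}
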